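\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Bd}{\mathbb{B}^d}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\textbf{A computational barrier to removing the warm-up\\in generalised linear bandits}}
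\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling accesses its arm set only through linear optimisation. We prove that in high-dimensional logistic bandits every such policy suffers regret of order $\kappa d^2$, up to logarithms, on instances where the regret of optimism is polylogarithmic in $\kappa$, the inverse of the smallest reward variance. The lower bound allows exponentially many optimisation calls and extends to other generalised linear models. A matching algorithm shows that the minimax regret of these policies is $\min\{n,d\sqrt n+\kappa d^2\}$, up to logarithms. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner can lower the exponent of $\kappa$, even when given a full description of the arm set.
\end{abstract}

\section{Introduction}

Much of the case for Thompson sampling \citep{thompson1933} is computational. An optimistic algorithm optimises jointly over arms and plausible parameters, which can be NP-hard \citep{dani2008}, whereas Thompson sampling only maximises a linear function over the arms. In linear bandits little is lost by this. Inflated Thompson sampling is within about $\sqrt d$ of the minimax regret \citep{agrawal2013,abeille2017}, and \citet{gopalan2026} recently attained the minimax rate with one linear optimisation per round.

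We ask whether the same is true of generalised linear bandits \citep{filippi2010}. In the logistic model, optimism guarantees regret of order $d\sqrt{\nu_\star n}+\kappa d^2$, where $\nu_\star$ is the variance of the best arm and $\kappa$ is exponential in the norm of the parameter \citep{faury2020,abeille2021,lee2024}. \citet{abeille2021} ask what the nature of the second term is, and show that optimism avoids it on benign arm sets. \citet{perneczky2026} obtain a leading term of order $d^{3/2}\sqrt{\nu_\star n}$ for Thompson sampling, after a warm-up of up to about $\kappa d^3$ rounds, and ask whether that warm-up can be removed.

We show that its cost cannot. There are arm sets on which optimism pays no power of $\kappa$, whatever the parameter, but on which every policy based on linear optimisation pays about $\kappa d^2$. The same dependence on $\kappa$ is forced on all polynomial-time learners unless $\mathsf{NP}=\mathsf{RP}$. We also give a batched form of Thompson sampling with regret of order $d\sqrt{\nu_\star n}+\kappa d^2$, so the lower bound is tight. To our knowledge, this is the first lower bound to match the term $\kappa d^2$, and the first exponential gap between efficient and inefficient learning in logistic bandits.

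Earlier negative results for logistic bandits are statistical. \citet{dong2019} build arm sets that are hard for every policy, \citet{jun2021} show that a burn-in is needed in pure exploration, and \citet{bakhtiari2025} bound the eluder dimension from below. The counterexamples of \citet{hamidi2020} and \citet{zhang2022} concern particular sampling distributions. Ours apply to all sampling rules at once.

Several of our tools come from elsewhere. Hiding a spike from an oracle is a classical device in computational convexity \citep{brieden2001}, and \citet{rajaraman2023} bound burn-in times through mutual information. \citet{kane2022} use unique satisfiability to prove a computational gap in reinforcement learning. Our upper bound combines Gaussian-width experimental design \citep{katzsamuels2020,wagenmaker2021} with a fixed-design expansion of the likelihood in the style of \citet{jun2021}.

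\section{Problem setting}

\paragraph{Natural exponential family.}
Rewards follow the laws $P_u(\mathrm dy)=e^{uy-\psi(u)}Q(\mathrm dy)$, where $\psi$ is the cumulant generating function of a non-degenerate distribution $Q$. The mean and variance functions are $\mu=\psi'$ and $\nu=\psi''$. We fix $b\ge1$ and assume that $\psi$ is finite near $[-b-1,b+1]$, with $|\nu'|\le\nu$ on that interval. Thus
\begin{equation}\label{eq:sc}
  \nu(u)\le e^{|u-u'|}\nu(u')\qquad\text{for } |u|,|u'|\le b+1 .
\end{equation}
The logistic model, $\mu(u)=1/(1+e^{-u})$, and the Poisson model, $\mu(u)=e^u$, satisfy this. So does every model of \citet{perneczky2026} after a rescaling of the rewards.

\paragraph{Bandit environment.}
An instance consists of a compact subset $\cX$ of the Euclidean unit ball $\Bd$ and a parameter $\theta_\star\in\Theta=b\Bd$. In round $t\le n$ the learner plays $X_t\in\cX$ and receives $Y_t\sim P_{u_t}$, where $u_t=\ip{X_t}{\theta_\star}$. Write $J_\cX(q)=\max_{x\in\cX}\ip xq$ and $u_\star=J_\cX(\theta_\star)$. The regret is
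\[
  R_n=\sum_{t=1}^n\bigl(\mu(u_\star)-\mu(u_t)\bigr).
\]

\paragraph{Oracle policies.}
An \emph{oracle} for $\cX$ is a measurable map that sends each $q\in\R^d$ to an element of $\argmax_{x\in\cX}\ip xq$. We regard it as part of the instance. An \emph{$N$-call policy}, for $N\ge1$, knows $d$, $b$, $n$ and $Q$, but can inspect $\cX$ only through at most $N$ adaptively chosen oracle calls. It may randomise, use unlimited computation and memory, and play arms that the oracle has not returned.

\paragraph{Problem-specific quantities.}
Let
\[
  \nu_\star=\nu(u_\star),\qquad
  \Delta=\mu(u_\star)-\mu(-b),\qquad
  L=1\vee\max_{|u|\le b}\nu(u),\qquad
  \kappa=1\vee\max_{|u|\le b}\frac1{\nu(u)},
\]
and $\ell=\log(6n^2b^2L)$. No round costs more than $\Delta$. In the logistic and Poisson models, $\kappa=1/\nu(-b)\in[e^b,4e^b]$. The letters $c$ and $C$ denote positive universal constants whose values may change, and $\eta$ denotes a standard Gaussian vector in $\R^d$.

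\section{Algorithms and main results}

\paragraph{Optimism.}
Let $\cL_t(\theta)=\sum_{s\le t}\bigl(\psi(\ip{X_s}\theta)-Y_s\ip{X_s}\theta\bigr)$ and
\[
  \Theta_t=\Bigl\{\theta\in\Theta:\ \cL_s(\theta)\le\min_\Theta\cL_s+2d\ell\ \text{ for all } s<t\Bigr\}.
\]
The \emph{optimistic algorithm} chooses $(X_t,\theta_t)\in\argmax_{\cX\times\Theta_t}\ip x\theta$, and plays arbitrarily if $\Theta_t$ is empty. Apart from the radius and the intersection over time, this is the algorithm of \citet{lee2024}.

\paragraph{Batched Thompson sampling.}
With $C_0$ the universal constant of Lemma~\ref{lem:fixed}, set
\[
  \gamma=24C_0\sqrt\ell,\qquad A=3\gamma\sqrt{d\ell},\qquad \tau=6\kappa A^2d\ell .
\]
A \emph{batch} has a centre $\bar\theta$, a weight function $w\colon\cX\to(0,L]$ and a size $m$. It starts from $V=b^{-2}I$ and makes $2m$ \emph{draws}. Each draw calls the oracle at $\bar\theta+G$, where $G=0$ in the first $m$ draws and $G=\gamma V^{-1/2}\eta$, with a fresh $\eta$, in the last $m$. The returned arm $x$ is played once, and then again for as long as $A\norm x_{V^{-1}}>1$. Every play adds $w(x)xx\tran$ to $V$. The batch outputs the minimiser over $\R^d$ of the negative log-likelihood of its own rewards plus $\norm\theta_2^2/(2b^2)$.

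The algorithm runs the following batches until round $n$. Here $\tilde\nu$ is $\nu$ with its argument clipped to $[-b,b]$.
\begin{enumerate}
  \item \emph{Warm-up.} Batch $0$ has centre $0$, weight $1/\kappa$ and size $m_0=\lceil16\tau\rceil$. Its output is $\hat\theta_0$.
  \item \emph{Sampling.} Batch $j\ge1$ has centre $\hat\theta_{j-1}$ and output $\hat\theta_j$. With $\hat\nu=\tilde\nu(J_\cX(\hat\theta_0))$, which is known after the first draw of batch $1$, its weight and size are
  \[
    w(x)=\frac{\tilde\nu(\ip x{\hat\theta_0})}{e},\qquad
    m_j=\Bigl\lceil32\tau\Bigl(1+\frac{e^74^j}{\kappa\hat\nu}\Bigr)\Bigr\rceil .
  \]
\end{enumerate}

\paragraph{Main results.}
Our first theorem separates optimism from all oracle policies.

\begin{theorem}[Separation]\label{thm:main}
Suppose that $\kappa=1/\nu(-b)$. Let $b\ge16$, $|u|\le b-8$ and $d-1\ge320\,b^3\log(2N)$. There is a finite family of instances, all with $u_\star=u$, for which the following hold at every horizon $n$.
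\begin{enumerate}
  \item[(a)] Every $N$-call policy satisfies, on some instance of the family,
  \[
    \E R_n\ge c\min\Bigl\{\nu_\star n,\ \frac{\Delta\kappa d^2}{b^2}\Bigr\}.
  \]
  \item[(b)] The optimistic algorithm satisfies $\E R_n\le C(bd\ell+\Delta)$ on every instance of the family.
  \item[(c)] On every arm set of the family, and for every $\theta_\star\in\Theta$, the optimistic algorithm satisfies $\E R_n\le Cd\ell(\sqrt{\nu_\star n}+b+\Delta)$.
\end{enumerate}
\end{theorem}

Part (c) shows that the arm sets themselves are statistically easy. The next theorem shows that part (a) has the right order.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Batched Thompson sampling makes at most one oracle call per round, and on every instance
\[
  \E R_n\le C\bigl(d\ell^2\sqrt{\nu_\star n}+\Delta\kappa d^2\ell^4\bigr).
\]
\end{theorem}

\begin{corollary}[Minimax regret of oracle policies]\label{cor:minimax}
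In the logistic model, let $b\ge16$, $N\ge n$ and $d-1\ge320\,b^3\log(2N)$. The infimum over $N$-call policies of the worst-case expected regret lies between $c\Psi/\log^2(2n)$ and $C\Psi\log^4(2n)$, where
\[
  \Psi=\min\bigl\{n,\ d\sqrt n+\kappa d^2\bigr\}.
\]
\end{corollary}

The barrier remains when the learner is given the arm set and the code of its oracle.

\begin{theorem}[Hardness]\label{thm:np}
Consider the logistic model. To each Boolean formula $\varphi$ in $p$ variables and each perfect square $b\ge16$ one can associate a finite set $\cX_{\varphi,b}\subset\Bd\cap\mathbb Q^d$, with $d\le(pb)^C$, that has the following properties.
\begin{enumerate}
  \item[(a)] Given $\varphi$, $b$ and a rational $q$, a maximiser of $\ip xq$ over $\cX_{\varphi,b}$ can be computed in time polynomial in $b$ and the lengths of $\varphi$ and $q$.
  \item[(b)] If $\varphi$ has exactly one satisfying assignment, the optimistic algorithm satisfies $\E R_n\le Cd\ell(\sqrt n+b)$ for every $\theta_\star\in\Theta$.
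  \item[(c)] Fix $a>0$ and $\epsilon\in(0,1)$. Suppose that a randomised policy, given $(\varphi,b,n)$, runs in time polynomial in $n$, $\kappa$ and the length of $\varphi$, and satisfies
  \[
    \E R_n\le(db)^a(n+\kappa)^{1-\epsilon}
  \]
  on all the instances in (b). Then $\mathsf{NP}=\mathsf{RP}$.
\end{enumerate}
\end{theorem}

A weaker exponential gap needs neither many arms, nor non-convexity, nor a dimension that is large relative to $b$.

\begin{proposition}[Few arms]\label{prop:few}
In the logistic model, let $k=\min\{d-1,\lfloor b^{2/3}\rfloor\}$ and $N+n\le e^{k/8}/4$. Every $N$-call policy has $\E R_n\ge n/5$ on some instance with $2k+1$ arms, and also on some instance whose arm set is the convex hull of $2k+1$ points.
\end{proposition}

A learner that is handed these $2k+1$ points can achieve regret $C\sqrt{kn}$ with a multi-armed bandit algorithm \citep[Chapter~9]{lattimore2020}.

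\begin{remark}[Consequences for Thompson sampling]
Any rule that computes a parameter from the past and plays the oracle's answer is an $n$-call policy. This covers exact and approximate posterior sampling, with any inflation and any prior chosen without inspecting $\cX$. It also covers perturbed-history methods, ensembles, and the sampling phase of \citet{perneczky2026} run from a cold start. Suppose that such a rule guarantees $\E R_n\le B_1\sqrt{\nu_\star n}+B_2$ at the horizon $n=\lceil\Delta\kappa d^2/(b^2\nu_\star)\rceil$. In the logistic and Poisson models $\log n\le C(b+\log d)$, so Theorem~\ref{thm:main} applies once $d\ge Cb^4$. It gives
\[
  B_1^2+B_2\ge c\,\Delta\kappa d^2/b^2 .
\]
Keeping $\kappa$ out of the leading term therefore costs as much as a warm-up, whether or not the algorithm contains one.
\end{remark}

\begin{remark}[Limitations]
We do not decide whether the particular sampler of \citet{perneczky2026} remains variance-sensitive from a cold start with an additive term proportional to $\kappa$. Our algorithm stores the data of the current batch, so it is not a streaming method. The sets in Theorem~\ref{thm:np} are built from codes, and we do not know whether the same hardness holds for polytopes given by explicit inequalities.
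\end{remark}

\section{Proof of main results}

The hard arm sets have three parts. A \emph{decoy} is nearly optimal but reveals nothing about the optimal arm. A \emph{screen} of very poor arms reveals it slowly. The optimal arm lies outside the convex hull of the others, but only in directions that are hard to guess.

Let $k=d-1$ and write vectors as $q=(q_1,q')\in\R\times\R^k$. For $\omega\in\{\pm1\}^k$ put $v_\omega=\omega/\sqrt k$. Fix $b\ge16$, $|u|\le b-8$ and a nonempty compact set $\cV=-\cV$ of unit vectors in $\R^k$. Define the decoy, the screen and the hidden arm by
\[
  x_\circ=\Bigl(\frac{u-1}{b-1},\,0\Bigr),\qquad
  y_v=\Bigl(-\frac{b-1}b,\,\frac vb\Bigr)\quad(v\in\cV),\qquad
  z_\omega=\Bigl(\frac{u-2}{b-1},\,\frac{2v_\omega}{\sqrt b}\Bigr),
\]
and set
\[
  \cX_0=\{x_\circ\}\cup\{y_v:v\in\cV\},\qquad
  \cX_\omega=\cX_0\cup\{z_\omega\},\qquad
  \theta_\omega=(b-1,\sqrt b\,v_\omega).
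\]
We have $\norm{\theta_\omega}_2^2=b^2-b+1\le b^2$ and $\cX_0\subset\Bd$. Also $\norm{z_\omega}_2^2\le\frac{b-6}{b-1}+\frac4b\le1$. The natural parameters of the arms are
\begin{equation}\label{eq:values}
\begin{gathered}
  \ip{z_\omega}{\theta_\omega}=u,\qquad
  \ip{x_\circ}{\theta_\omega}=u-1,\\
  \ip{y_v}{\theta_\omega}=-\frac{(b-1)^2}b+\frac{\ip v{v_\omega}}{\sqrt b}\in[-b,3-b].
\end{gathered}
\end{equation}
Since $3-b\le u-5$, the hidden arm is optimal. We say that $q$ \emph{exposes} $z_\omega$ if $\ip{z_\omega}q>J_{\cX_0}(q)$.

\begin{lemma}[Screening]\label{lem:screen}
Let $\alpha=1/(4b^{3/2})$. If $q$ exposes $z_\omega$, then $\ip{v_\omega}{q'}>\alpha J_\cV(q')$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(u-1+(b-1)^2/b)$, which lies in $[1/(2b),1]$. For every $v\in\cV$,
\[
  (1-\lambda)x_\circ+\lambda y_v=\Bigl(\frac{u-2}{b-1},\,\frac{\lambda v}b\Bigr).
\]
This point belongs to the convex hull of $\cX_0$ and has the same first coordinate as $z_\omega$. If $q$ exposes $z_\omega$, it follows that $2\ip{v_\omega}{q'}/\sqrt b>\lambda J_\cV(q')/b$. The claim follows because $J_\cV\ge0$.
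\end{proof}

The screen has diameter $2/b$, so an optimistic learner can treat it as a single arm. The next proposition makes this precise, and is proved in Appendix~\ref{app:optimism}.

\begin{proposition}[Optimism on clustered arm sets]\label{prop:optimism}
If $\cX$ is a union of $K$ sets of diameter at most $2/b$, then the optimistic algorithm satisfies
\[
  \E R_n\le Cd\ell\bigl(\sqrt{\nu_\star n}+K(b+\Delta)\bigr).
\]
If, in addition, one arm has natural parameter $u_\star-1$ and all other suboptimal arms have natural parameter at most $u_\star-5$, then $\E R_n\le CK(bd\ell+\Delta)$.
\end{proposition}

An oracle policy can use the rewards of the screen to steer its queries. We now show that it needs about $\kappa d^2/b^2$ of those rewards before any query exposes the hidden arm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\cV$ to be the unit sphere and consider the instances $(\cX_\omega,\theta_\omega)$. Parts (b) and (c) follow from Proposition~\ref{prop:optimism} with $K=3$.

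For part (a), fix an oracle for $\cX_0$. The oracle for $\cX_\omega$ returns $z_\omega$ when the query exposes it, and otherwise agrees with the oracle for $\cX_0$. Draw $\omega$ uniformly and set
\[
  T=\frac{\kappa k^2}{6000\,b^2},\qquad \Lambda=\frac k{64\,b^3}\ge5\log(2N).
\]

\emph{The masked run.} Run the policy with rewards generated by $\theta_\omega$, but answer its calls with the oracle for $\cX_0$. Stop after round $n$, or as soon as the policy attempts call $N+1$, selects a point outside $\cX_0$, or selects a screen arm for the $(\lfloor T\rfloor+1)$th time. In the last two cases the selection is recorded and no reward is drawn. Let $\cH$ be the transcript, including the policy's internal randomness. Let $E$ be the event that some query in $\cH$ exposes $z_\omega$, or that the last selection is $z_\omega$.

Couple the masked and real runs by giving them the same randomness. Outside $E$, the masked run is an initial segment of the real one. The real run makes at most $N$ calls and plays only arms of $\cX_\omega$. Outside $E$, it therefore either plays the screen more than $T$ times or spends all $n$ rounds in $\cX_0$. By \eqref{eq:values},
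\begin{equation}\label{eq:offE}
  R_n\ge\min\bigl\{T(\mu(u)-\mu(3-b)),\ n(\mu(u)-\mu(u-1))\bigr\}\qquad\text{outside }E .
\end{equation}

\emph{Information in the transcript.} Let $\P_\omega$ be the law of $\cH$ given $\omega$, and let $\omega^i$ be $\omega$ with its $i$th sign flipped. The flip changes neither the oracle's answers nor the reward law of the decoy. It moves the natural parameter of $y_v$ by $2|v_i|/\sqrt{bk}$. On $[-b,3-b]$ we have $\nu\le e^3/\kappa$, so $\KL(P_r,P_{r'})\le e^3(r-r')^2/(2\kappa)$ there. At most $T$ screen rewards are drawn, and $\sum_iv_i^2=1$. The chain rule for relative entropy thus gives
\[
  \sum_{i=1}^k\KL(\P_\omega,\P_{\omega^i})\le\frac{2e^3T}{\kappa bk}.
\]
Using first the independence of the signs and then the convexity of relative entropy, we bound the mutual information by
\[
  I(\omega;\cH)\le\sum_{i=1}^kI(\omega_i;\cH\mid\omega_{-i})
  =\sum_{i=1}^k\E\,\KL\Bigl(\P_\omega,\frac{\P_\omega+\P_{\omega^i}}2\Bigr)
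  \le\frac{e^3T}{\kappa bk}\le\frac\Lambda4 .
\]

\emph{The chance of finding the hidden arm.} Let $\P'$ be the product of the marginal laws of $\omega$ and $\cH$. By Lemma~\ref{lem:screen} and Hoeffding's inequality, a fixed query exposes $z_\omega$ with probability at most $e^{-k\alpha^2/2}=e^{-2\Lambda}$. A fixed point equals $z_\omega$ with probability at most $2^{-k}\le e^{-2\Lambda}$. Hence $\P'(E)\le(N+1)e^{-2\Lambda}\le e^{-\Lambda}$. The data-processing inequality, applied to the indicator of $E$, gives
\[
  \P(E)\le\frac{I(\omega;\cH)+\log2}{\Lambda}\le\frac12 .
\]

Finally, \eqref{eq:sc} gives $\mu(u)-\mu(u-1)\ge\nu_\star/2$. It also gives $\mu(3-b)-\mu(-b)\le e^3\nu(3-b)$ and $\mu(u)-\mu(3-b)\ge\nu(3-b)/2$, so that $\mu(u)-\mu(3-b)\ge c\Delta$. By \eqref{eq:offE}, the claimed bound holds on average over $\omega$, and hence for some $\omega$.
\end{proof}

To make the oracle explicit, we let $\omega$ encode a satisfying assignment. A query that exposes $z_\omega$ is then correlated with a codeword, and the oracle can find the arm by list decoding. We use two published results.

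\begin{lemma}[List-decodable codes; \citealp{guruswami2000,sudan2001}]\label{lem:code}
For every $p\ge1$ and rational $\rho\in(0,1)$ there is a map $\mathrm{Enc}\colon\{0,1\}^p\to\{\pm1\}^{k_0}$, with $k_0$ polynomial in $p$ and $1/\rho$, that is computable in time polynomial in $p$ and $1/\rho$. Within the same time one can list, for any $y\in\{\pm1\}^{k_0}$, all $\sigma$ with $\ip y{\mathrm{Enc}(\sigma)}\ge\rho k_0$.
\end{lemma}

\begin{lemma}[Unique satisfiability; \citealp{valiant1986}]\label{lem:vv}
Suppose that a randomised polynomial-time algorithm finds, with probability at least $1/3$, the satisfying assignment of any formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Take the code of Lemma~\ref{lem:code} with $\rho=\alpha^2/4=1/(64b^3)$. Put $k_1=k_0^2$ and $k=k_1/\rho$. Let $\omega(\sigma)\in\{\pm1\}^k$ be $\mathrm{Enc}(\sigma)$ with each coordinate repeated $k/k_0$ times. Let $\cV$ consist of the vectors in $\R^k$ with exactly $k_1$ nonzero entries, each equal to $\pm1/\sqrt{k_1}$. Take $u=1$, so that the decoy is the origin, and define
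\[
  \cX_{\varphi,b}=\cX_0\cup\{z_{\omega(\sigma)}:\sigma\text{ satisfies }\varphi\}.
\]
The arms are rational because $b$, $k_1$ and $k$ are perfect squares. Part (b) follows from Proposition~\ref{prop:optimism} with $K=3$.

\emph{Part (a).} Sorting the entries of $q'$ gives a maximiser over $\cX_0$, along with $h=J_\cV(q')$. It remains to list all $\sigma$ for which $q$ exposes $z_{\omega(\sigma)}$. We can then discard those that do not satisfy $\varphi$ and compare the remaining candidates. If $h=0$, then $q'=0$, and there are no such $\sigma$ by Lemma~\ref{lem:screen}.

Suppose that $h>0$. The $k_1$ largest absolute entries of $q'$ sum to $h\sqrt{k_1}$, so every other entry is at most $h/\sqrt{k_1}$ in absolute value. Set those $k_1$ largest entries to zero and multiply the result by $\sqrt{k_1}/h$, obtaining $\tilde q\in[-1,1]^k$. If $q$ exposes $z_{\omega(\sigma)}$, Lemma~\ref{lem:screen} gives
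\[
  \ip{\omega(\sigma)}{\tilde q}>\frac{\sqrt{k_1}}h\bigl(\alpha h\sqrt k-h\sqrt{k_1}\bigr)=2k_1-k_1=\rho k .
\]
Averaging $\tilde q$ over each block of repeated coordinates gives $\bar q\in[-1,1]^{k_0}$ with $\ip{\mathrm{Enc}(\sigma)}{\bar q}>\rho k_0$. Now $\bar q$ is the mean of the sign vector $(\operatorname{sign}(\bar q_i-U))_i$ when $U$ is uniform on $[-1,1]$. Almost surely this vector takes one of at most $k_0+1$ values, and one of them has inner product at least $\rho k_0$ with $\mathrm{Enc}(\sigma)$. List decoding each value therefore finds $\sigma$.

\emph{Part (c).} Let $\varphi$ have the unique satisfying assignment $\sigma$, and take $\theta_\star=\theta_{\omega(\sigma)}$. Let $b$ be the least perfect square exceeding $16+C'\log p$, and choose an integer $n\in[e^{b-9},e^{b-8}]$. If the constant $C'$ is large enough in terms of $a$ and $\epsilon$, then the assumed regret bound is at most $n/10$ for all large $p$. Both $n$ and $\kappa$ are polynomial in $p$. Every arm other than $z_{\omega(\sigma)}$ costs at least $\mu(1)-\mu(0)>1/5$, so the policy plays $z_{\omega(\sigma)}$ with probability at least $1/2$.

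We simulate the policy without knowing $\sigma$, answering the decoy with a fair coin flip and every other play with zero. This simulation can be coupled to agree with the real run up to the first selection of $z_{\omega(\sigma)}$, unless a screen arm returns a one. By \eqref{eq:values}, the exception has probability at most $ne^{3-b}\le e^{-5}$. The simulated policy thus selects $z_{\omega(\sigma)}$ with probability at least $1/3$. The signs of that arm reveal $\mathrm{Enc}(\sigma)$. Decoding the signs of every selected arm and checking the candidates against $\varphi$ therefore finds $\sigma$ in polynomial time. Lemma~\ref{lem:vv} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
The hypothesis implies that $e^{-k/4}\le1/16$. Work in $\R\times\R^k\subset\R^d$, and replace the construction above by
\[
  \cX_0=\bigl\{(-k^{-1/2},\pm e_i/2):i\le k\bigr\},\qquad
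  z_\omega=(-k^{-1/2},\omega/k),\qquad
  \theta_\omega=\tfrac b2(1,v_\omega).
\]
The arm set is $\cX_0\cup\{z_\omega\}$ or its convex hull, with the oracle defined as before. The hidden arm has natural parameter $0$. Every point in the convex hull of $\cX_0$ has natural parameter at most $-b/(4\sqrt k)\le-k/4$. A query exposes $z_\omega$ only if $\ip\omega{q'}>k\norm{q'}_\infty/2$, which for uniform $\omega$ has probability at most $e^{-k/8}$.

Run the policy with the oracle for $\cX_0$, at most $N$ calls, and all rewards equal to zero. This run is independent of $\omega$. If it selects a point outside the convex hull of $\cX_0$, stop, and count a vector that strictly separates that point from the hull as one more query. The selected point can be an arm only if this query exposes $z_\omega$. With probability at least $1-(N+1)e^{-k/8}-ne^{-k/4}\ge1/2$, the real run therefore coincides with this one and never leaves the hull. Each round then costs at least $1/2-e^{-k/4}\ge7/16$.
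\end{proof}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:batch}. It remains to combine the bounds.

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
We always have $R_n\le n$, which gives the upper bound when $\kappa\ge n$. Otherwise $b\le\log n$, so $\ell\le C\log(2n)$, and we combine $R_n\le n$ with Theorem~\ref{thm:upper}.

Theorem~\ref{thm:main} with $u=0$ gives the lower bound $c\min\{n,\kappa d^2/b^2\}$. Either $b\le2\log(2n)$ or $\kappa/b^2\ge e^{b/2}\ge n$, so this is at least $c\min\{n,\kappa d^2\}/\log^2(2n)$.

The term $d\sqrt n$ comes from the usual hypercube argument. Take $\cX=\{\pm d^{-1/2}\}^d$ and draw $\theta_\star$ uniformly from $r\cX$, where $r=1\wedge d/\sqrt n$. Flipping one sign of $\theta_\star$ changes the law of the history by at most $nr^2/(2d^2)\le1/2$ in relative entropy. By Pinsker's inequality, each sign of each $X_t$ is wrong with probability at least $1/4$. A wrong sign costs at least $2r\nu(1)/d$, so $\E R_n\ge c\min\{n,d\sqrt n\}$.
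\end{proof}

\appendix

\section{Optimism}\label{app:optimism}

Both appendices use the elliptical potential lemma \citep[Lemma~19.4]{lattimore2020}. If $V_0=b^{-2}I$ and $V_t=V_{t-1}+w_tx_tx_t\tran$, with $w_t\in[0,L]$ and $x_t\in\Bd$, then
\begin{equation}\label{eq:potential}
  \sum_{t=1}^n1\wedge\bigl(w_t\norm{x_t}^2_{V_{t-1}^{-1}}\bigr)\le2d\log(1+nb^2L)\le2d\ell .
\end{equation}
The first half of the next proof follows the mixture argument of \citet{lee2024}.

\begin{lemma}[Confidence sets]\label{lem:confidence}
Let $I_s(\theta)$ be the closed interval with endpoints $u_s$ and $\ip{X_s}\theta$. With probability at least $1-2/n$, for all $t\le n$ we have $\theta_\star\in\Theta_t$ and
\begin{equation}\label{eq:confidence}
  \sum_{s<t}\bigl(1\wedge|I_s(\theta)|^2\bigr)\max_{I_s(\theta)}\nu\le44\,d\ell\qquad\text{for all }\theta\in\Theta_t .
\end{equation}
\end{lemma}

\begin{proof}
By Markov's inequality, $\sum_{s\le n}|Y_s-\mu(u_s)|\le n^2L$ with probability at least $1-1/n$. In that case every $\cL_t$ is $3n^2bL$-Lipschitz on $\Theta$. The average of $\exp(\cL_t(\theta_\star)-\cL_t(\theta))$ over uniform $\theta\in\Theta$ is a nonnegative martingale with mean one, so it stays below $n$ with probability at least $1-1/n$. Work on both events.

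Let $\hat\theta$ minimise $\cL_t$ on $\Theta$. The set $(1-e^{-\ell})\hat\theta+e^{-\ell}\Theta$ has relative volume $e^{-d\ell}$, and $\cL_t\le\cL_t(\hat\theta)+1$ on it. Hence $\cL_t(\theta_\star)-\cL_t(\hat\theta)\le\log n+d\ell+1\le2d\ell$, which proves the first claim.

For an interval $I\subset[-b,b]$ with endpoints $r$ and $r'$, Taylor's formula gives
\[
  \frac{\psi(r)+\psi(r')}2-\psi\Bigl(\frac{r+r'}2\Bigr)
  =\frac12\int_I\bigl(|y-r|\wedge|y-r'|\bigr)\nu(y)\,\mathrm dy
  \ge\frac{1\wedge|I|^2}{8e}\max_I\nu .
\]
For the inequality, restrict the integral to a subinterval of length $1\wedge|I|$ that contains a maximiser of $\nu$, and use \eqref{eq:sc}. Summed over the intervals $I_s(\theta)$ with $s<t$, the left side equals
\[
  \frac{\cL_{t-1}(\theta)+\cL_{t-1}(\theta_\star)}2-\cL_{t-1}\Bigl(\frac{\theta+\theta_\star}2\Bigr).
\]
This is at most $2d\ell$ when $\theta,\theta_\star\in\Theta_t$, and $16e\le44$.
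\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimism}]
Work on the event of Lemma~\ref{lem:confidence}, whose complement contributes at most $2\Delta$ to the expected regret. Let $W_t=\max_{\theta\in\Theta_t}|I_t(\theta)|$. By optimism, $u_\star-u_t\le W_t$.

\emph{Rounds with $W_t\ge5$.} Fix one of the $K$ sets, and let $t$ be the last round in which $X_t$ belongs to it and $W_t\ge5$. Take $\theta=\theta_t$ if $u_\star-u_t\ge5$, and otherwise let $\theta$ attain $W_t$. In both cases $|I_t(\theta)|\ge5$.

If $s<t$ and $X_s$ belongs to the same set, then each endpoint of $I_s(\theta)$ is within $2$ of the corresponding endpoint of $I_t(\theta)$. So $|I_s(\theta)|\ge1$, and every point of $[u_s,u_\star]$ is within $7$ of $I_s(\theta)$. By \eqref{eq:sc}, round $s$ costs at most $2be^7\max_{I_s(\theta)}\nu$. By \eqref{eq:confidence}, the rounds with $W_t\ge5$ therefore cost at most $K(Cbd\ell+\Delta)$ in total.

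\emph{Rounds with $W_t<5$.} Such a round costs at most $e^5\nu_\star W_t$, and has $\nu(u_t)\ge e^{-5}\nu_\star$. Let
\[
  V_{t-1}=b^{-2}I+\nu_\star\sum_{s<t:\,W_s<5}X_sX_s\tran .
\]
The confidence sets are nested, so every $\theta\in\Theta_t$ has $|I_s(\theta)|<5$ for each $s$ in this sum. Thus \eqref{eq:confidence} gives $\norm{\theta-\theta_\star}^2_{V_{t-1}}\le Cd\ell$, and hence $W_t\le C\sqrt{d\ell}\,\norm{X_t}_{V_{t-1}^{-1}}$. By \eqref{eq:potential}, at most $2d\ell$ of these rounds have $\nu_\star\norm{X_t}^2_{V_{t-1}^{-1}}>1$, and we charge $\Delta$ for each. By \eqref{eq:potential} and Cauchy--Schwarz, the others cost at most $Cd\ell\sqrt{\nu_\star n}$. This proves the first bound.

Under the additional hypothesis, a suboptimal round with $W_t<5$ must play the arm with natural parameter $u_\star-1$. Let $t$ be the last play of this arm. Each earlier play $s$ of it has $I_s(\theta_t)\supset[u_\star-1,u_\star]$ and costs at most $\max_{I_s(\theta_t)}\nu$. By \eqref{eq:confidence}, this arm costs at most $44d\ell+\Delta$ in total, which proves the second bound.
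\end{proof}

\section{Warm-up and batched sampling}\label{app:batch}

We use Talagrand's comparison inequality (\citealp{talagrand1987}; see \citealp[Section~8.6]{vershynin2018}) in the following form. Suppose that a random vector $S$ satisfies $\P(|\ip vS|\ge t)\le2e^{-t^2/4}$ for all unit vectors $v$ and all $t\ge0$. Let $g$ be a seminorm with Lipschitz constant $\sigma_g$. Then, for every $t\ge0$,
\begin{equation}\label{eq:talagrand}
  \P\bigl(g(S)>C(\E g(\eta)+t\sigma_g)\bigr)\le2e^{-t^2}.
\end{equation}
We also use that $g\ge\sigma_g|\ip v\cdot|$ for some unit vector $v$, which implies $\sigma_g\le\sqrt{\pi/2}\,\E g(\eta)$.

\begin{lemma}[Fixed design]\label{lem:fixed}
There is a universal constant $C_0\ge2$ such that the following holds. Fix a seminorm $f$ and a sequence of at most $n$ arms $x_s$, with independent rewards $Y_s$. Put $u_s=\ip{x_s}{\theta_\star}$ and $H=b^{-2}I+\sum_s\nu(u_s)x_sx_s\tran$. Suppose that $\norm{x_s}_{H^{-1}}\le1/A$ for all $s$, for some $A\ge100\sqrt d\,\ell$. Let $\hat\theta$ minimise the function $F$ given by the negative log-likelihood plus $\norm\theta_2^2/(2b^2)$. With probability at least $1-C/n^2$,
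\[
  f(\hat\theta-\theta_\star)\le C_0\sqrt\ell\ \E f(H^{-1/2}\eta).
\]
\end{lemma}

\begin{proof}
For $|u|\le b$ and $|\lambda|\le1$, integrating \eqref{eq:sc} gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
  \psi(u+\lambda)-\psi(u)-\lambda\mu(u)&\le\lambda^2\nu(u),\\
  |\mu(u+\lambda)-\mu(u)-\lambda\nu(u)|&\le\lambda^2\nu(u).
\end{aligned}
\end{equation}
Let $S=H^{-1/2}\sum_s(Y_s-\mu(u_s))x_s$. The first inequality shows that $\E e^{\lambda\ip vS}\le e^{\lambda^2}$ for unit $v$ and $|\lambda|\le A$. Hence
\begin{equation}\label{eq:tail}
  \P(|\ip vS|\ge t)\le2e^{-t^2/4}\qquad\text{for }0\le t\le2A .
\end{equation}
Apply this to a $\frac12$-net of the sphere of size at most $5^d$, and to the directions of the vectors $H^{-1/2}x_s$. With probability at least $1-C/n^2$,
\[
  \norm S_2\le8\sqrt{d\ell}\qquad\text{and}\qquad\max_s|\ip{x_s}{H^{-1/2}S}|\le3\sqrt\ell/A .
\]

On this event, consider $\theta=\theta_\star+H^{-1/2}(S+\zeta)$ with $\norm\zeta_2\le2$. The numbers $\delta_s=\ip{x_s}{\theta-\theta_\star}$ satisfy $|\delta_s|\le5\sqrt\ell/A\le1$. By the second inequality in \eqref{eq:taylor},
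\[
  H^{-1/2}\nabla F(\theta)=\zeta+b^{-2}H^{-1/2}\theta_\star+H^{-1/2}\sum_sr_sx_s,\qquad |r_s|\le\nu(u_s)\delta_s^2 .
\]
The second term has norm at most $1$. By Cauchy--Schwarz, the third has norm at most
\[
  \Bigl(\sum_s\nu(u_s)\delta_s^4\Bigr)^{1/2}\le\max_s|\delta_s|\,\norm{S+\zeta}_2\le\frac{50\sqrt d\,\ell}A\le\frac12 .
\]
As a convex function of $\zeta$, $F$ therefore has a positive outward derivative on the sphere $\norm\zeta_2=2$, and its minimiser lies inside that sphere. With $g=f\circ H^{-1/2}$, this gives $f(\hat\theta-\theta_\star)\le g(S)+2\sigma_g$.

On the same event, $S$ equals $S\,\mathbf 1\{\norm S_2\le2A\}$. This truncated vector satisfies the bound in \eqref{eq:tail} for every $t\ge0$. Applying \eqref{eq:talagrand} to it with $t=\sqrt\ell$ completes the proof.
\end{proof}

The \emph{width} of a play is $A\norm x_{V^{-1}}$, evaluated just before that play. The width of a draw is that of its first play. The next lemma shows that if few draws are wide, then the output is accurate on all arms, including those that the oracle never returned.

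\begin{lemma}[One batch]\label{lem:batch}
Fix $r>0$ and consider a batch with $m\ge128\ell$ and $w(x)\le\nu(\ip x{\theta_\star})$ for all $x\in\cX$. Let $\bar D(x)=J_\cX(\bar\theta)-\ip x{\bar\theta}$. With probability at least $1-C/n^2$, the following hold.
\begin{enumerate}
  \item[(i)] In every draw up to round $n$, $|\ip xG|\le A\norm x_{V^{-1}}$ for all $x$.
  \item[(ii)] If the batch ends by round $n$, and at most $m/16$ of its last $m$ draws have width above $r$, then its output satisfies
  \[
    |\ip x{\hat\theta-\theta_\star}|\le\tfrac18\bigl(r+\bar D(x)\bigr)\qquad\text{for all }x\in\cX .
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\P(\norm\eta_2>3\sqrt{d\ell})\le e^{-2\ell}$ and a union bound. For part (ii), define the seminorm
\[
  f(\xi)=\max_{x\in\cX}\frac{|\ip x\xi|}{r+\bar D(x)} .
\]
Then $f(\xi)>1$ exactly when $J_\cX(\bar\theta+\xi)$ or $J_\cX(\bar\theta-\xi)$ exceeds $J_\cX(\bar\theta)+r$.

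Index the last $m$ draws by $i$, and write $\P_i$ and $\E_i$ for conditioning on everything before draw $i$. Let $E_i$ be the event that $J_\cX(\bar\theta+G_i)>J_\cX(\bar\theta)+r$. On $E_i$ the returned arm satisfies $\ip x{G_i}>r$, so by (i) the draw has width above $r$. Under the hypothesis of (ii), at most $m/16$ of the events $E_i$ therefore occur. By Azuma--Hoeffding,
\[
  \sum_i\P_i(E_i)\le\sum_i\mathbf 1_{E_i}+\frac m{16}
\]
except with probability $e^{-m/128}\le e^{-\ell}$. So some $i$ has $\P_i(E_i)\le1/8$. By the symmetry of $G_i$, this gives $\P_i(f(G_i)\le1)\ge3/4$.

Write $f(G_i)=g(\eta)$ for a seminorm $g$. Since $g(\eta)\ge\sigma_g|\ip v\eta|$ and $\P(|\ip v\eta|\le1)<3/4$, we have $\sigma_g\le1$. The Gaussian Poincar\'e inequality \citep[Theorem~3.20]{boucheron2013} bounds the variance of $g(\eta)$ by $\sigma_g^2$. Chebyshev's inequality then gives $\E_if(G_i)\le3$.

The arms played in a batch do not depend on its rewards. Conditionally on the perturbations, they form a fixed design, whose matrix $H$ dominates every matrix $V$ of the batch. By Jensen's inequality, $\E f(H^{-1/2}\eta)\le\E_if(G_i)/\gamma\le3/\gamma$. The repeated plays ensure that $\norm x_{H^{-1}}\le1/A$ for every arm played. Lemma~\ref{lem:fixed} now gives $f(\hat\theta-\theta_\star)\le3C_0\sqrt\ell/\gamma=1/8$.
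\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every oracle call is followed by a play, so there is at most one call per round. We apply Lemma~\ref{lem:batch} to each batch in turn, conditionally on the past, with $r=2^{-j}$ in batch $j$. There are at most $n$ batches, so the failure events contribute at most $C\Delta$ to the expected regret. We work outside them.

Call a play \emph{wide} if its width exceeds $1$. All repeated plays are wide. Since $w\ge1/(e\kappa)$, the bound \eqref{eq:potential} shows that each batch has at most $2e\kappa A^2d\ell\le\tau$ wide plays up to round $n$.

\emph{Accuracy.} Let $D(x)=u_\star-\ip x{\theta_\star}$. We show by induction that every completed batch satisfies
\begin{equation}\label{eq:invariant}
  |\ip x{\hat\theta_j-\theta_\star}|\le\tfrac14\bigl(2^{-j}+D(x)\bigr)\qquad\text{for all }x\in\cX .
\end{equation}
In batch $0$ we have $\bar D=0$ and $\tau\le m_0/16$. Lemma~\ref{lem:batch} gives $|\ip x{\hat\theta_0-\theta_\star}|\le1/8$ on $\cX$, which proves \eqref{eq:invariant} for $j=0$. By \eqref{eq:sc}, the later batches then have
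\[
  e^{-2}\nu(\ip x{\theta_\star})\le w(x)\le\nu(\ip x{\theta_\star}),\qquad e^{-1}\nu_\star\le\hat\nu\le e\nu_\star .
\]

Consider batch $j\ge1$ and put $r=2^{-j}$. The bound \eqref{eq:invariant} for $j-1$ implies $|J_\cX(\hat\theta_{j-1})-u_\star|\le r/2$, and hence
\begin{equation}\label{eq:gaps}
  |\bar D-D|\le r+D/4\qquad\text{on }\cX .
\end{equation}
Let $\bar x$ be the arm returned in the first $m_j$ draws, so that $\bar D(\bar x)=0$. For the arm $x$ returned in any later draw, Lemma~\ref{lem:batch}(i) gives
\begin{equation}\label{eq:drawgap}
  \bar D(x)\le\ip{x-\bar x}G\le A\norm x_{V^{-1}}+A\norm{\bar x}_{V^{-1}},
\end{equation}
and the last term is at most $1$. Every play that is not wide thus has $\bar D(x)\le2$. By \eqref{eq:gaps} it has $D(x)\le4$, and so $w(x)\ge e^{-7}\hat\nu$. The same bounds hold for $\bar x$.

By \eqref{eq:potential}, the number of draws with width above $r$ is therefore at most
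\[
  \tau+2d\ell\Bigl(1+\frac{e^74^jA^2}{\hat\nu}\Bigr)\le\frac{m_j}{16}.
\]
Lemma~\ref{lem:batch}(ii) and \eqref{eq:gaps} bound the error of $\hat\theta_j$ at $x$ by $(2r+5D(x)/4)/8$. This proves \eqref{eq:invariant}.

\emph{Regret.} Let $n_j\le2m_j+\tau$ be the number of rounds spent in batch $j$, which may be incomplete. If $j=0$ or $4^j\le\kappa\hat\nu$, then $n_j\le C\tau$, and the batch costs at most $C\Delta\tau$.

Otherwise $n_j\le C4^jA^2d\ell/\nu_\star$. Charge $\Delta$ for each wide play, and for each of the at most $2d\ell$ plays with $w(x)\norm x^2_{V^{-1}}>1$. After the first $m_j$ draws,
\[
  A\norm{\bar x}_{V^{-1}}\le\frac A{\sqrt{m_jw(\bar x)}}\le2^{-j}.
\]
By \eqref{eq:gaps} and \eqref{eq:drawgap}, each remaining play thus costs at most
\[
  e^4\nu_\star D(x)\le C\nu_\star\bigl(A\norm x_{V^{-1}}+2^{-j}\bigr).
\]
These plays have $w(x)\ge c\nu_\star$. By \eqref{eq:potential}, Cauchy--Schwarz and the bound on $n_j$, the batch costs at most
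\[
  C\Delta\tau+CA\sqrt{d\ell\,\nu_\star n_j}+C\nu_\star2^{-j}n_j
  \le C\Delta\tau+CA\sqrt{d\ell\,\nu_\star n_j}.
\]
Since $m_j\ge4^j/L$, there are at most $3\ell$ batches. Summing over them gives
\[
  R_n\le C\Delta\tau\ell+CA\ell\sqrt{d\nu_\star n}.
\]
The theorem follows from $A\le C\sqrt d\,\ell$ and $\tau\le C\kappa d^2\ell^3$.
\end{proof}

\end{document}
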